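# A Sharp Bienaymé Inequality for the Maxiance and the Aggregation of Dual DRO Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributionally robust optimization (DRO) with a ϕ-divergence regularizes the variance, which is additive over independent risks. The dual DRO model of Jin, Laeven and Lam regularizes the maxiance, or Gini's mean difference, which has no such property. We show that the squared maxiance of a sum of independent random variables is at least $3/\pi$ times the sum of their squared maxiances, and that $3/\pi$ is optimal. Only first moments are needed. The result follows from a Gaussian comparison theorem, which also gives sharp $L^p$ bounds for $1\le p\le2$. As an application, we determine how dual DRO ambiguity sets combine. Any scenarios for independent risk factors, with ambiguity budgets $\theta_1,\dots,\theta_k$, are the marginals of one joint scenario with budget $(\frac\pi3\sum_i\theta_i^2)^{1/2}$. The factor $\pi/3$ cannot be lowered, and the product of the scenarios may need a budget of $\sum_i\theta_i$.

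## 1 Introduction

In portfolio selection, insurance and inventory pooling, the loss is often a sum of contributions from independent sources:

$$\min_{\mathbf x\in\mathcal X}\ \mathbb E\Big[\sum_{i=1}^k l_i(\mathbf x,\boldsymbol\xi_i)\Big].\tag{1}$$

Protecting (1) with a small ϕ-divergence ball amounts to penalizing the variance of the total loss [Gotoh et al. 2018, Duchi and Namkoong 2019]. This *primal* DRO model aggregates in two simple ways. Variances add, by Bienaymé's identity. Kullback–Leibler radii add as well, since the product of scenarios at divergences $r_1,\dots,r_k$ from the nominal marginals lies at divergence $\sum_ir_i$ from the nominal joint law.

Jin, Laeven and Lam (henceforth JLL) introduced a *dual* DRO model, which perturbs outcomes instead of probabilities. They showed that it penalizes the maxiance

$$\bar m(X)=\tfrac12\,\mathbb E|X-X'|,\tag{2}$$

where $X'$ is an independent copy of $X$. We ask what becomes of the two aggregation rules in the dual model.

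Three examples show the difficulty. For independent Gaussian losses, squared maxiances add. For rare independent Bernoulli losses, the maxiances themselves nearly add, so the triangle inequality $\bar m(\sum_iX_i)\le\sum_i\bar m(X_i)$ cannot be improved. For two independent $\mathrm{Unif}[0,1]$ losses, each maxiance is $1/6$ and the maxiance of the sum is $7/30$, so that

$$\bar m(X_1+X_2)^2=\tfrac{49}{900}<\tfrac{50}{900}=\bar m(X_1)^2+\bar m(X_2)^2 .$$

The dual model can thus reward diversification more than the square-root rule does. We prove that the extra reward is always below 2.3%, whatever the number of losses and their distributions.

The paper makes three contributions.

- We prove that $\bar m(\sum_iX_i)^2\ge\frac3\pi\sum_i\bar m(X_i)^2$, with the best possible constant. This is one case of a sharp comparison with a Gaussian variable.
- We identify the distributions that minimize the maxiance of a sum. Their densities are principal eigenfunctions of convolution operators on intervals. This characterizes the optimal constant for sample means at every sample size.
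- We derive the sharp aggregation rule for dual DRO ambiguity sets. It is exact for the $\chi^2$-divergence and holds to first order for every smooth divergence, uniformly in the number of risk factors.

We now place these results among earlier work. Glasser [1962] proved that $\mathrm{Var}(X)\ge3\bar m(X)^2$, with equality for uniform laws. Related comparisons between measures of spread appear in Edelmann et al. [2020] and Han et al. [2025]. They do not answer our question, because the variance of a sum gives no lower bound on its maxiance. The best general bound that we know from the literature comes from the sharp Khintchine inequality of Szarek [1976]; see also Haagerup [1981]. Applied to the symmetric variables $X_i-X_i'$, it gives the constant $1/2$ in place of $3/\pi\approx0.955$, and symmetry alone gives no more. The closest sharp result is due to Latała and Oleszkiewicz [1995], who found the optimal Khintchine constants for sums of uniform variables. Their work covers our $L^p$ bounds when all summands are uniform. The general case does not reduce to theirs, since the extremal summands are not uniform for any finite $k\ge2$. For the maxiance in portfolio and decision theory, see Shalit and Yitzhaki [1984] and Eeckhoudt and Laeven [2022].

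Our proof borrows three ideas. These are Lindeberg's replacement method, the convexity of interaction energies in the quantile function [McCann 1997], and the quadratic integral behind the "$\sqrt\varepsilon$ law" of radiative transfer [Frisch and Frisch 1975].

Section 2 collects background. Section 3 states the main inequalities, and Section 4 describes the extremal distributions behind them. Section 5 treats ambiguity sets, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Maxiance and Dual DRO

If $X$ has distribution function $F$ and quantile function $Q$, then

$$\bar m(X)=\int_0^1(2u-1)Q(u)\,du=\int_{\mathbb R}F(x)(1-F(x))\,dx.\tag{3}$$

Let $\mathbf p$ be a probability on a finite set, and let $h:[0,1]\to[0,1]$ be concave and non-decreasing with $h(0)=0$ and $h(1)=1$. Write $M^h(\mathbf p)$ for the set of probabilities $\mathbf q$ with $\mathbf q(A)\le h(\mathbf p(A))$ for all events $A$. The maximum of $\mathbb E_{\mathbf q}X$ over $M^h(\mathbf p)$ is the distortion risk measure of $X$ associated with $h$ [Denneberg 1994, Proposition 10.3]. JLL show that the dual DRO objective with divergence $\phi$ and parameter $\delta$ is a positive multiple of this maximum, for

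$$h_\delta(p)=\frac{(-\phi)_*(\delta p)}{(-\phi)_*(\delta)},\qquad(-\phi)_*(y)=\inf_{t\ge0}\{yt+\phi(t)\}.$$

For $\phi(t)=(t-1)^2$ and $0<\delta\le2$, one finds $h_\delta(p)=p+\theta p(1-p)$ with $\theta=\delta/(4-\delta)$. For $\theta\in[0,1]$, we denote the ambiguity set of this distortion by $M_\theta(\mathbf p)$ and call $\theta$ its *budget*. By (3),

$$\max_{\mathbf q\in M_\theta(\mathbf p)}\mathbb E_{\mathbf q}X=\mathbb E_{\mathbf p}X+\theta\,\bar m(X).\tag{4}$$

### 2.2 Log-Concave Distributions

Let $\mathcal L$ consist of the laws on $\mathbb R$ with an even log-concave density, together with the point mass at zero. We write $W\in\mathcal L$ if the law of $W$ belongs to $\mathcal L$. This class is closed under convolution and weak limits. For non-degenerate $W\in\mathcal L$, the tail $\tau(y)=\mathbb P(|W|>y)$ is log-concave on $[0,\infty)$. See Saumard and Wellner [2014] for these facts. Since $\tau(0)=1$,

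$$\tau(x+y)\le\tau(x)\tau(y),\qquad x,y\ge0.\tag{5}$$

Integrating (5) and using Jensen's inequality gives $\mathbb EW^2\le2(\mathbb E|W|)^2\le8\bar m(W)^2$. Hence $\{W\in\mathcal L:\bar m(W)\le a\}$ is compact in the 1-Wasserstein distance, for which $\bar m$ is continuous.

**Further Notations.** All random variables are integrable, and those in a sum are independent. We write $\tilde X=X-X'$. The letter $Z$ denotes a standard normal variable, $\|f\|$ is the $L^2$ norm of a function $f$, and $f^{*j}$ is its $j$-fold convolution.

## 3 A Sharp Bienaymé Inequality for the Maxiance

Our main result is the following.

**Theorem 1.** *For independent random variables $X_1,\dots,X_k$,*

$$\bar m\Big(\sum_{i=1}^kX_i\Big)^2\ \ge\ \frac3\pi\sum_{i=1}^k\bar m(X_i)^2.\tag{6}$$

*Equality holds only if every $X_i$ is constant. No larger constant is valid for all $k$.*

The constant has a simple origin. A uniform variable has variance $3\bar m^2$, while a Gaussian variable has variance $\pi\bar m^2$. Long sums of uniform variables therefore approach equality in (6). Moreover, Gaussian summands attain the constant $1$, so (6) is nearly tight for every prescribed list of maxiances.

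The same Gaussian limit is extremal for a whole class of criteria.

**Theorem 2.** *Let $S=\sum_{i=1}^kX_i$ have independent summands, and put $\sigma^2=6\sum_i\bar m(X_i)^2$. If $\Psi:\mathbb R\to\mathbb R$ is even and convex, with a concave derivative on $(0,\infty)$, then*

$$\mathbb E\,\Psi(S-S')\ \ge\ \mathbb E\,\Psi(\sigma Z).\tag{7}$$

*For given $\sigma$, the right-hand side is the infimum of the left-hand side over all $k$ and all summands. For $\Psi(z)=|z|^p$ with $p>0$, inequality (7) holds for all summands if and only if $1\le p\le2$.*

The case $p=1$ is (6), and the case $p=2$ is equivalent to Glasser's inequality. The class also contains every Huber loss. Averaging over one-dimensional projections gives a version for random vectors.

**Corollary 1.** *Inequality (6) holds for independent random vectors in $\mathbb R^d$, with $\bar m(X)=\frac12\mathbb E\|X-X'\|_2$. The constant is optimal for every $d$.*

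## 4 Distributions of Least Maxiance

We first optimize over a single summand. For a random variable $W$, define

$$\mathcal E_W(X)=\tfrac12\,\mathbb E|\tilde X+W|.$$

In particular, $\mathcal E_{\tilde Y}(X)=\bar m(X+Y)$.

**Proposition 1.** *Let $W\in\mathcal L$ have density $g$, and let $a>0$. Among all laws with maxiance $a$, the functional $\mathcal E_W$ has a minimizer, unique up to translation. The centered minimizer has an even log-concave density $f$, which is positive and continuous on an interval $[-b,b]$ and zero elsewhere. For some $\lambda\in(0,1]$,*

$$g*f=\lambda f\quad\text{on }[-b,b].\tag{8}$$

Now shrink this minimizer slightly and compensate with a small Gaussian summand. The effect on $\mathcal E_W$ turns out to have the sign of $a\|f\|^2-\frac16$. The scale-free product $a\|f\|^2$ equals $1/6$ for a uniform law and $3/16$ for a Laplace law, so log-concavity alone does not determine this sign. The next proposition, which is the main step of the paper, determines it for minimizers.

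**Proposition 2.** *The density $f$ in Proposition 1 satisfies $a\|f\|^2\le1/6$, with equality only if $f$ is uniform.*

We can therefore continue the exchange until the summand has become Gaussian.

**Proposition 3.** *For every non-constant $X$ and every $W\in\mathcal L$,*

$$\mathbb E|\tilde X+W|>\mathbb E\big|\sqrt6\,\bar m(X)Z+W\big|.$$

Some shape condition on $W$ is needed. The inequality is reversed if $X$ is bounded and $W=\pm r$ with equal probabilities, for large $r$. So we cannot yet replace arbitrary summands one at a time. The following reduction removes this obstacle.

**Proposition 4.** *Let $k\ge2$, $W\in\mathcal L$ and $a_1,\dots,a_k>0$. The minimum of $\mathbb E|\sum_i\tilde X_i+W|$ over all independent $X_i$ with $\bar m(X_i)=a_i$ is attained by some $X_1^*,\dots,X_k^*\in\mathcal L$. Each $X_i^*$ is the minimizer of Proposition 1 for $W+\sum_{j\ne i}\tilde X_j^*$.*

When the maxiances are equal, the $k$ eigenvalue equations reduce to one.

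**Theorem 3.** *For each $k\ge2$, there are a number $\lambda_k>0$ and an even log-concave probability density $f_k$ with support $[-1,1]$ such that*

$$f_k^{*(2k-1)}=\lambda_kf_k\quad\text{on }[-1,1].$$

*All independent $X_1,\dots,X_k$ satisfy*

$$\bar m\Big(\sum_{i=1}^kX_i\Big)\ge\lambda_k\sum_{i=1}^k\bar m(X_i),\tag{9}$$

*with equality if each $X_i$ has density $f_k$. Moreover, $3/\pi<k\lambda_k^2\le1$, and $k\lambda_k^2\to3/\pi$.*

## 5 Aggregation of Dual DRO Ambiguity Sets

Suppose that risk factor $i$ has nominal law $\mathbf p_i$ on a finite set and is stressed to a scenario $\mathbf q_i\in M_{\theta_i}(\mathbf p_i)$. Put $\mathbf p=\mathbf p_1\otimes\dots\otimes\mathbf p_k$. We seek a budget $\theta$ for which $M_\theta(\mathbf p)$ contains a *coupling* of the scenarios, that is, a joint law with marginals $\mathbf q_1,\dots,\mathbf q_k$.

The product coupling, which works for the Kullback–Leibler ball, is a poor choice here. Let $\mathbf p_i$ and $\mathbf q_i$ be Bernoulli laws with parameters $p$ and $p+\theta_ip(1-p)$. The event that all factors equal one forces $1+\theta\ge\prod_i(1+\theta_i(1-p))$. As $p\to0$, this requires $\theta\ge\sum_i\theta_i$. A dependent coupling can do much better.

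**Theorem 4.** *Let $\theta_1,\dots,\theta_k\ge0$ and $\theta\in[0,1]$ satisfy*

$$\theta^2\ge\frac\pi3\sum_{i=1}^k\theta_i^2 .$$

*Then any scenarios $\mathbf q_i\in M_{\theta_i}(\mathbf p_i)$ have a coupling in $M_\theta(\mathbf p)$. No constant smaller than $\pi/3$ has this property for all $k$. If $k\ge2$ and $\theta_1=\dots=\theta_k\le\lambda_k$, the smallest budget that works for all nominal laws and scenarios is exactly $\theta_1/\lambda_k$.*

For small parameters, the same constant governs every smooth divergence.

**Corollary 2.** *Let $\phi$ be a divergence function that is three times continuously differentiable near $1$, with $\phi''(1)>0$. For every $C>\pi/3$ there is a $\delta_0>0$, depending only on $C$ and $\phi$, with the following property. Whenever $C\sum_i\delta_i^2\le\delta^2\le\delta_0^2$, any scenarios $\mathbf q_i\in M^{h_{\delta_i}}(\mathbf p_i)$ have a coupling in $M^{h_\delta}(\mathbf p)$. No such $\delta_0$ exists for $0<C<\pi/3$.*

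### 5.1 Example 1: Portfolios of Independent Risks

For independent losses $\xi_1,\dots,\xi_k$, the objective (4) of a portfolio $\mathbf x$ is a function of the joint law, whose support can grow exponentially with $k$. Theorem 1 bounds it from below by

$$\sum_ix_i\,\mathbb E\xi_i+\theta\sqrt{3/\pi}\,\Big(\sum_ix_i^2\,\bar m(\xi_i)^2\Big)^{1/2}.$$

Minimizing this expression over a polyhedron is a second-order cone program. It certifies a lower bound on the optimal mean-maxiance value from two numbers per asset, even when the variances are infinite.

### 5.2 Example 2: The Optimizer's Curse

Suppose that two alternatives have the same non-constant loss distribution $X$, and that each is evaluated on its own sample of size $n\ge2$. The smaller of the two sample means underestimates the true optimal value, on average, by

$$\mathbb EX-\mathbb E\min\{\bar X_n,\bar X_n'\}=\bar m(\bar X_n)\ \ge\ \lambda_n\bar m(X)\ >\ \sqrt{\frac3{\pi n}}\;\bar m(X).$$

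Thus a correction $c\,\bar m(X)$ with $c<\lambda_n$ is too small for every loss distribution, and $c=\lambda_n$ is exact for the density $f_n$.

## 6 Conclusion

The aggregation rules of primal DRO carry over to dual DRO as one-sided statements, at the sharp price $\pi/3$. The squared maxiance is superadditive up to this factor. Squared ambiguity budgets add up to the same factor, provided that the joint scenario may be dependent. We have not determined the best constant in (6) for fixed $k$ with unequal maxiances, nor the best constant for a general divergence at fixed $\delta$.

## Appendix

### EC.1 Proofs

Theorems 1 and 2 rely on Propositions 3 and 4. The proofs of Propositions 1–4 do not use any result from Section 3.

**Proof of Theorems 1 and 2.** Constant summands can be dropped, so assume that $a_i=\bar m(X_i)>0$ for all $i$. We claim that

$$\mathbb E|\tilde S+W|>\mathbb E|\sigma Z+W|\qquad\text{for all }W\in\mathcal L.\tag{EC.1}$$

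For $k=1$, this is Proposition 3. For $k\ge2$, Proposition 4 lets us assume that every $X_i$ lies in $\mathcal L$. We then replace $\tilde X_i$ by $\sqrt6a_iZ_i$ for $i=1,\dots,k$ in turn, where the $Z_i$ are independent standard normals. At each step the sum of the other terms lies in $\mathcal L$, so the expectation strictly decreases by Proposition 3. This proves (EC.1). Taking $W=0$ gives $2\bar m(S)>\sigma\sqrt{2/\pi}$, which is (6) with strict inequality.

Let $V\sim\mathrm{Unif}[-1,1]$ and $H_r(z)=\mathbb E|z+rV|-r/2$. Then $H_0(z)=|z|$, and for $r>0$,

$$2rH_r(z)=z^2-(|z|-r)_+^2,\qquad H_r'(z)=\min\{z/r,1\}\quad(z>0).\tag{EC.2}$$

By (EC.1), inequality (7) holds strictly for each $H_r$. It holds for $z^2$ by monotone convergence, since $2rH_r(z)\uparrow z^2$. For general $\Psi$, the derivative is non-negative, non-decreasing and concave on $(0,\infty)$. Hence

$$\Psi(z)=\Psi(0)+\alpha z^2+\int_{[0,\infty)}H_r(z)\,\nu(dr)$$

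for some $\alpha\ge0$ and some positive measure $\nu$. Now (7) follows from Tonelli's theorem.

For sharpness, take i.i.d. uniform $X_i$ with maxiance $\sigma/\sqrt{6k}$. Then $\tilde S$ has variance $\sigma^2$, has bounded fourth moments, and converges in law to $\sigma Z$. Since $\Psi$ grows at most quadratically, $\mathbb E\Psi(\tilde S)\to\mathbb E\Psi(\sigma Z)$. This also shows that $3/\pi$ is optimal.

It remains to exclude $p\notin[1,2]$, for which we take $k=1$. If $p<1$, let $X$ be Bernoulli with a small parameter $\varepsilon$. The two sides of (7) then have orders $\varepsilon$ and $\varepsilon^p$, so (7) fails. If $p>2$, let $X$ be uniform, so that $\mathbb E\tilde X^2=\sigma^2$. Then (EC.1) and (EC.2) give $\mathbb E(|\tilde X|-r)_+^2<\mathbb E(|\sigma Z|-r)_+^2$ for every $r>0$. Integrating against $r^{p-3}dr$ yields $\mathbb E|\tilde X|^p<\mathbb E|\sigma Z|^p$. □

**Proof of Corollary 1.** For a standard normal vector $\gamma$, we have $\bar m(X)=\sqrt{\pi/2}\,\mathbb E_\gamma\bar m(\gamma^TX)$, where the inner maxiance is computed with $\gamma$ fixed. By (6) and Jensen's inequality,

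$$\mathbb E_\gamma\bar m\Big(\sum_i\gamma^TX_i\Big)\ge\sqrt{\tfrac3\pi}\;\mathbb E_\gamma\Big(\sum_i\bar m(\gamma^TX_i)^2\Big)^{1/2}\ge\sqrt{\tfrac3\pi}\,\Big(\sum_i\big(\mathbb E_\gamma\bar m(\gamma^TX_i)\big)^2\Big)^{1/2}.$$

Vectors supported on a line show that the constant is optimal. □

**Proof of Proposition 1.** We first solve (8) for each $b>0$, then adjust $b$, and finally verify optimality.

*Step 1: the eigenfunction.* Let $K_b$ be the operator on $L^2[-1,1]$ with kernel $b\,g(b(x-y))$. The density $g$ is bounded and has at most two discontinuities. So $K_b$ is self-adjoint, Hilbert–Schmidt and norm-continuous in $b$. Since $g$ is positive near zero, some odd power of $K_b$ has a strictly positive kernel.

We use Jentzsch's theorem [Schaefer 1974, Section V.6] in the following form. If a compact self-adjoint integral operator has an almost everywhere positive kernel, then its norm is a simple eigenvalue with an almost everywhere positive eigenfunction, and all other eigenvalues are smaller in modulus. These conclusions pass from the odd power to $K_b$ itself. Call the top eigenvalue $\lambda_b$. Since it is simple and isolated, its normalized positive eigenfunction depends continuously on $b$ in $L^2$.

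The iterates $\lambda_b^{-j}K_b^j1$ converge in $L^2$ to a positive multiple of this eigenfunction. The convergence is uniform on $[-1,1]$, because the kernel is bounded. Convolution with $g$ and restriction to a symmetric interval preserve evenness and log-concavity, so the limit has both properties.

Rescale the limit to a probability density $f_b$ on $[-b,b]$. It satisfies (8) with $\lambda=\lambda_b$. That equation shows that $f_b$ is continuous and positive on $[-b,b]$, and integrating it gives $\lambda_b\le1$.

*Step 2: the choice of $b$.* Let $X_b$ have density $f_b$. Then $\bar m(X_b)$ is continuous in $b$ and tends to zero as $b\to0$. By the symmetry of $W$,

$$\mathbb E|x+W|=|x|+\mathbb E(|W|-|x|)_+,\qquad x\in\mathbb R.\tag{EC.3}$$

By (8), we also have $\mathbb E|X_b+W|\le\lambda_b\mathbb E|X_b|+\mathbb E(X_b+W)^2/b$. Therefore

$$\mathbb E(|W|-|X_b|)_+\le\mathbb E(X_b+W)^2/b.$$

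Suppose that $\bar m(X_b)$ stays bounded along a sequence $b\to\infty$. By Section 2.2, the right-hand side tends to zero, and some limit point $X\in\mathcal L$ satisfies $\mathbb E(|W|-|X|)_+=0$. This is impossible, because $X$ charges every neighborhood of zero. Hence $\bar m(X_b)\to\infty$, and we can choose $b$ with $\bar m(X_b)=a$. Write $f,\lambda,F_*,Q_*$ for the corresponding density, eigenvalue, distribution function and quantile function.

*Step 3: optimality.* Let $U,U'$ be independent and uniform on $(0,1)$, and put $T_*=Q_*(U)-Q_*(U')+W$. For $x\in[-b,b]$, equation (8) gives

$$\mathbb E\,\mathrm{sgn}\big(x-Q_*(U')+W\big)=\int_{-x}^x(g*f)(y)\,dy=\lambda\big(2F_*(x)-1\big).$$

Using symmetry for the second identity, we obtain

$$\mathbb E[\mathrm{sgn}\,T_*\mid U]=\lambda(2U-1),\qquad\mathbb E[\mathrm{sgn}\,T_*\mid U']=-\lambda(2U'-1).\tag{EC.4}$$

Let $X$ be arbitrary, with quantile function $Q$, and put $T=Q(U)-Q(U')+W$. By (3) and (EC.4),

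$$\mathbb E|T|\ge\mathbb E[T\,\mathrm{sgn}\,T_*]=\mathbb E|T_*|+2\lambda\big(\bar m(X)-a\big).$$

So $f$ is a minimizer.

If $X$ is another minimizer, then $TT_*\ge0$ almost surely. This forces $Q(u)-Q(u')=Q_*(u)-Q_*(u')$ for almost every pair $(u,u')$ for which the right-hand side lies in the interior of the support of $g$. Since $Q_*$ is Lipschitz, this covers almost every pair in a strip around the diagonal. Thus $Q-Q_*$ is constant almost everywhere. □

**Proof of Proposition 2.** We prove two estimates, one for large $\lambda$ and one for small $\lambda$:

$$\lambda\,a\|f\|^2\le\frac{\pi^2}{64},\qquad\qquad\frac{f(b)^2}{f(0)^2}\ge1-\lambda.\tag{EC.5}$$

These suffice. If $\lambda\ge15/16$, the first gives $a\|f\|^2\le\pi^2/60<1/6$. If $\lambda<15/16$, the second gives $f(b)>f(0)/4$, and Lemma EC.1.1 below applies.

*First estimate.* Let $\tau$ be the tail of $|W|$, and define

$$\tau_1(z)=\int_z^\infty\tau(y)\,dy,\qquad\tau_2(z)=\int_z^\infty\tau_1(y)\,dy=\int_0^\infty y\,\tau(z+y)\,dy.$$

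By (5), $\tau_2(z)\le\tau(z)\tau_2(0)$. In other words, the law with density $\tau_1/\tau_2(0)$ on $(0,\infty)$ is stochastically smaller than $|W|$. If $\bar m(X)=a$ and $\tilde X$ has density $s$, then (EC.3) gives

$$\mathcal E_W(X)-a=\int_0^\infty s(z)\tau_1(z)\,dz.\tag{EC.6}$$

For the minimizer, $s=f*f$ is non-increasing on $(0,\infty)$, and by (8),

$$\mathbb E\,s(W)=(f*f*g)(0)=\int f\cdot(g*f)=\lambda\|f\|^2.\tag{EC.7}$$

So for the minimizer, (EC.6) is at least $\tau_2(0)\lambda\|f\|^2$.

Now consider the density $\frac12\cos x$ on $[-\pi/2,\pi/2]$. Its maxiance and its squared $L^2$ norm both equal $\pi/8$. Rescale it to a density $f_c$ with maxiance $a$, so that $\|f_c\|^2=\pi^2/(64a)$. Since $f_c*f_c\le\|f_c\|^2$, the value of (EC.6) for $f_c$ is at most $\tau_2(0)\pi^2/(64a)$. The minimality of $f$ gives the first estimate.

*Second estimate.* Put $\rho=f(b)/f(0)$. Let $A$ take values in $(0,b]$, with $\mathbb P(A\ge x)=f(x)/f(0)$ for $0\le x\le b$. Its only atom is at $b$ and has mass $\rho$. Take $A$, a copy $A'$ and $W$ to be independent. Equation (8) reads

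$$\lambda\,\mathbb P(A\ge x)=\mathbb P(|x-W|\le A),\qquad0\le x\le b.$$

Setting $x=0$ gives $\mathbb E\tau(A)=1-\lambda$. Next set $x=A'$ and take expectations. The left-hand side becomes $\lambda(1+\rho^2)/2$. Since $W+A-A'$ is symmetric and has no atoms, the right-hand side becomes

$$\mathbb P(W\le A+A')-\mathbb P(W<A'-A)=\tfrac12-\tfrac12\,\mathbb E\tau(A+A').$$

By (5) and independence,

$$\lambda(1+\rho^2)=1-\mathbb E\tau(A+A')\ge1-(1-\lambda)^2=\lambda(2-\lambda).$$

Hence $\rho^2\ge1-\lambda$. □

**Lemma EC.1.1.** *Let $X$ have an even log-concave density $f$ that is continuous on its support $[-b,b]$, with $f(b)\ge f(0)/4$. Then $\bar m(X)\|f\|^2\le1/6$, with equality only if $f$ is uniform.*

*Proof.* Let $Q$ be the quantile function of $X$, and put $J(w)=f(Q(\frac{1+w}2))/f(0)$ for $w\in[0,1]$. The right derivative of $J$ is a positive multiple of that of $\log f$, evaluated at $Q(\frac{1+w}2)$. So $J$ is continuous, concave and non-increasing, with $J(0)=1$ and $J(1)\ge1/4$. By (3) and a change of variables,

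$$4\,\bar m(X)\|f\|^2=\Lambda(J):=\int_0^1J(w)\,dw\int_0^1\frac{1-w^2}{J(w)}\,dw.$$

We must show that $\Lambda(J)\le2/3$. Define

$$J_0=1,\qquad J_\ell(w)=1-\frac3{4\ell}(w-1+\ell)_+\quad(0<\ell\le1).$$

The function $1-J$ is convex and non-decreasing and vanishes at zero. It therefore equals $\int_{(0,1]}(1-J_\ell)\,\mu(d\ell)$ for a positive measure $\mu$, whose mass is $\frac43(1-J(1))\le1$. Placing the remaining mass at $\ell=0$ shows that $J$ is a mixture of the $J_\ell$. Consequently $J/\!\int\!J$ is a mixture of the functions $J_\ell/\!\int\!J_\ell$. By the convexity of $x\mapsto1/x$, the value $\Lambda(J)$ is at most the corresponding average of the $\Lambda(J_\ell)$. As $\Lambda(J_0)=2/3$, it suffices to prove $\Lambda(J_\ell)<2/3$ for $\ell>0$.

Substituting $w=1-\ell y$ gives

$$\Lambda(J_\ell)=\Big(1-\frac{3\ell}8\Big)\Big(\frac23+2\ell^2I_1-\ell^3I_2\Big),\qquad I_j=\int_0^1\frac{3y^j(1-y)}{1+3y}\,dy.$$

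Here $I_1=\frac56-\frac49\log4\le\frac29$, because $\log4>11/8$. Also $I_1+3I_2=\frac12$, so $I_2\ge\frac5{54}$. Therefore

$$\Lambda(J_\ell)\le\frac23-\frac\ell4+\ell\cdot\frac{192\ell-112\ell^2+15\ell^3}{432}.$$

The cubic in the numerator is increasing on $[0,1]$ and equals $95$ at $\ell=1$. Thus $\Lambda(J_\ell)\le\frac23-\frac{13}{432}\ell$. □

**Proof of Proposition 3.** Let $a=\bar m(X)$. For $t\in[0,1]$, define

$$v(t)=\inf_{\bar m(Y)=a}\ \tfrac12\,\mathbb E\big|\sqrt{1-t}\,\tilde Y+a\sqrt{6t}\,Z+W\big|.$$

It suffices to show that $v(0)>v(1)$. Since $\mathbb E|\tilde Y|=2a$, the function $v$ is the infimum of an equicontinuous family, and so it is continuous.

Fix $t\in(0,1)$. Put $a_t=a\sqrt{1-t}$ and $W_t=W+a\sqrt{6t}Z$. Then $W_t\in\mathcal L$, and its density $g$ is strictly decreasing on $(0,\infty)$. Let $X_*$, $f$ and $\lambda$ be given by Proposition 1 for $W_t$ and $a_t$. The function $g*\mathbf 1_{[-b,b]}$ is strictly decreasing on $(0,\infty)$, so (8) shows that $f$ is not uniform. Proposition 2 then gives $a_t\|f\|^2<1/6$.

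For $r\in(0,1)$, we have

$$v(r)\le w(r):=\tfrac12\,\mathbb E\Big|\sqrt{\tfrac{1-r}{1-t}}\,\tilde X_*+a\sqrt{6r}\,Z+W\Big|,$$

with equality at $r=t$. Let $T_*=\tilde X_*+W_t$. Since $T_*\neq0$ almost surely, dominated convergence gives

$$w'(t)=-\frac{\mathbb E[\tilde X_*\,\mathrm{sgn}\,T_*]}{4(1-t)}+\frac{a\sqrt6}{4\sqrt t}\,\mathbb E[Z\,\mathrm{sgn}\,T_*].$$

By (EC.4), the first expectation equals $2\lambda a_t$. For the second, use $\mathbb E[Z\,\mathrm{sgn}(y+cZ)]=\sqrt{2/\pi}\,e^{-y^2/(2c^2)}$ with $c=a\sqrt{6t}$. It follows that $\mathbb E[Z\,\mathrm{sgn}\,T_*]$ is $2c$ times the density of $T_*$ at zero. That density value is $\lambda\|f\|^2$, by (EC.7). Hence

$$w'(t)=-\frac{\lambda a^2}{2a_t}+3a^2\lambda\|f\|^2=\frac{3\lambda a^2}{a_t}\Big(a_t\|f\|^2-\frac16\Big)<0.$$

The continuous function $v$ thus has a negative upper right Dini derivative at every point of $(0,1)$. It is therefore strictly decreasing on $[0,1]$. □

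**Proof of Proposition 4.** First minimize only over $X_i\in\mathcal L$ with $\bar m(X_i)=a_i$. A minimizer $(X_1^*,\dots,X_k^*)$ exists, by the compactness noted in Section 2.2 and the continuity of the objective.

Fix $i$. The variable $W_i=W+\sum_{j\ne i}\tilde X_j^*$ is a non-degenerate member of $\mathcal L$, and $X_i^*$ minimizes $\mathcal E_{W_i}$ among members of $\mathcal L$ with maxiance $a_i$. By Proposition 1, the unrestricted centered minimizer is unique and belongs to $\mathcal L$. It must therefore have the law of $X_i^*$. Call its eigenvalue $\lambda^{(i)}$ and its quantile function $Q_i^*$.

Take independent uniform variables $U_i,U_i'$, and put

$$T_*=W+\sum_i\big(Q_i^*(U_i)-Q_i^*(U_i')\big).$$

Then (EC.4) holds for each pair $U_i,U_i'$, with eigenvalue $\lambda^{(i)}$. For arbitrary independent $X_i$, define $T$ in the same way from their quantile functions $Q_i$. By (3),

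$$\mathbb E|T|\ge\mathbb E[T\,\mathrm{sgn}\,T_*]=\mathbb E|T_*|+2\sum_i\lambda^{(i)}\big(\bar m(X_i)-a_i\big).\tag{EC.8}$$

So the restricted minimizer is also an unrestricted one. □

**Proof of Theorem 3.** Apply Proposition 4 with $W=0$ and all $a_i=1$, and keep the notation of its proof. We first show that the $Q_i^*$ coincide.

Let $(Q_1,\dots,Q_k)$ be a permutation of $(Q_1^*,\dots,Q_k^*)$. It is again a minimizer, so equality in (EC.8) gives $TT_*\ge0$ almost surely. By Proposition 1, all these quantile functions are continuously differentiable with positive derivatives. Viewed as functions of $(\mathbf u,\mathbf u')\in(0,1)^{2k}$, the variables $T$ and $T_*$ therefore satisfy $TT_*\ge0$ everywhere. Both vanish where $\mathbf u=\mathbf u'$. Expanding at such a point gives

$$\Big(\sum_iQ_i'(u_i)y_i\Big)\Big(\sum_i(Q_i^*)'(u_i)y_i\Big)\ge0\qquad\text{for all }\mathbf y\in\mathbb R^k.$$

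The two linear forms are thus proportional. So $Q_i'(u_i)/(Q_i^*)'(u_i)$ does not depend on $i$, for any $\mathbf u$. Since $k\ge2$ and the coordinates vary freely, all these ratios equal a single constant. The constant is $1$, because the maxiances agree. As the laws are centered, $Q_i=Q_i^*$ for all $i$.

Hence the $X_i^*$ share one density and one eigenvalue $\lambda_k$. After rescaling the support to $[-1,1]$, equation (8) becomes $f_k^{*(2k-1)}=\lambda_kf_k$. Since $W=0$, (EC.4) gives

$$\mathbb E|T|\ge\mathbb E[T\,\mathrm{sgn}\,T_*]=2\lambda_k\sum_i\bar m(X_i)$$

for arbitrary summands, with equality when $T$ is a positive multiple of $T_*$. This proves (9) and its equality case.

Theorem 1 applied to $f_k$ gives $k\lambda_k^2>3/\pi$. Inequality (9) for i.i.d. Gaussian summands gives $k\lambda_k^2\le1$. For i.i.d. uniform summands, it gives $\limsup_kk\lambda_k^2\le3/\pi$. □

**Proof of Theorem 4.** The tuples of marginals of elements of $M_\theta(\mathbf p)$ form a compact convex set. Suppose that $(\mathbf q_1,\dots,\mathbf q_k)$ lies outside it. By separation and (4), there are functions $X_i$ of the individual factors such that

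$$\sum_i\mathbb E_{\mathbf q_i}X_i>\sum_i\mathbb E_{\mathbf p_i}X_i+\theta\,\bar m\Big(\sum_iX_i\Big).$$

The maxiance is computed under $\mathbf p$, where the $X_i$ are independent. Applying (4) to each factor yields

$$\sum_i\theta_i\,\bar m(X_i)>\theta\,\bar m\Big(\sum_iX_i\Big).$$

If $\theta^2\ge\frac\pi3\sum_i\theta_i^2$, this contradicts (6) and the Cauchy–Schwarz inequality. If the budgets are equal and $\theta=\theta_1/\lambda_k$, it contradicts (9).

Conversely, suppose that $\theta$ works for equal budgets $\theta_1>0$ and all nominal laws and scenarios. Take independent $X_i$ with finite supports, and let $\mathbf q_i$ attain the maximum in (4) for $X_i$. The existence of a coupling in $M_\theta(\mathbf p)$ gives

$$\theta_1\sum_i\bar m(X_i)\le\theta\,\bar m\Big(\sum_iX_i\Big).$$

Approximating $f_k$ by finitely supported laws shows that $\theta\ge\theta_1/\lambda_k$. Finally, this means that $\theta^2/(k\theta_1^2)\ge1/(k\lambda_k^2)$, and the right-hand side tends to $\pi/3$. □

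**Proof of Corollary 2.** By Proposition 1 of JLL and its proof, $(-\phi)_*$ is twice continuously differentiable near zero. At zero it has value $0$, derivative $1$ and second derivative $-1/\phi''(1)$. Put $c=1/(2\phi''(1))$. Then $-h_\delta''/2=c\delta(1+o(1))$ uniformly on $[0,1]$ as $\delta\to0$.

For each $p\in(0,1)$, the remainder formula for linear interpolation gives $h_\delta(p)-p=-\frac12h_\delta''(\zeta)p(1-p)$ for some $\zeta\in(0,1)$. Hence, for any $\eta\in(0,1)$ and all sufficiently small $\delta$,

$$M_{(1-\eta)c\delta}(\mathbf p)\subseteq M^{h_\delta}(\mathbf p)\subseteq M_{(1+\eta)c\delta}(\mathbf p)\qquad\text{for every }\mathbf p.$$

If $C>\pi/3$, choose $\eta$ with $C(1-\eta)^2\ge\frac\pi3(1+\eta)^2$. Since each $\delta_i\le\delta$, the inclusions also apply to the marginal sets, and Theorem 4 provides the coupling.

If $C<\pi/3$, choose $k$ and $\eta$ with $Ck\lambda_k^2(1+\eta)^2<(1-\eta)^2$. Take equal, arbitrarily small $\delta_i$ and $\delta^2=Ck\delta_1^2$. Then $(1+\eta)c\delta<(1-\eta)c\delta_1/\lambda_k$. By the last statement of Theorem 4 and the inclusions, some scenarios have no coupling in $M^{h_\delta}(\mathbf p)$. □

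## References

Dieter Denneberg. *Non-Additive Measure and Integral*. Springer, 1994.

John Duchi and Hongseok Namkoong. Variance-based regularization with convex objectives. *Journal of Machine Learning Research*, 20(68):1–55, 2019.

Dominic Edelmann, Donald Richards, and Daniel Vogel. The distance standard deviation. *Annals of Statistics*, 48(6):3395–3416, 2020.

Louis R. Eeckhoudt and Roger J. A. Laeven. Dual moments and risk attitudes. *Operations Research*, 70(3):1330–1341, 2022.

Uriel Frisch and Hélène Frisch. Non-LTE transfer. $\sqrt\varepsilon$ revisited. *Monthly Notices of the Royal Astronomical Society*, 173:167–182, 1975.

Gerald J. Glasser. Variance formulas for the mean difference and coefficient of concentration. *Journal of the American Statistical Association*, 57:648–654, 1962.

Jun-Ya Gotoh, Michael Jong Kim, and Andrew E. B. Lim. Robust empirical optimization is almost the same as mean-variance optimization. *Operations Research Letters*, 46:448–452, 2018.

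Uffe Haagerup. The best constants in the Khintchine inequality. *Studia Mathematica*, 70:231–283, 1981.

Xia Han, Ruodu Wang, and Qinyu Wu. Higher-order Gini indices: An axiomatic approach, 2025. arXiv:2508.10663.

Guanyu Jin, Roger J. A. Laeven, and Henry Lam. A new distributionally robust optimization model based on maxiance regularization. Manuscript.

Rafał Latała and Krzysztof Oleszkiewicz. A note on sums of independent uniformly distributed random variables. *Colloquium Mathematicum*, 68:197–206, 1995.

Robert J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128:153–179, 1997.

Adrien Saumard and Jon A. Wellner. Log-concavity and strong log-concavity: A review. *Statistics Surveys*, 8:45–114, 2014.

Helmut H. Schaefer. *Banach Lattices and Positive Operators*. Springer, 1974.

Haim Shalit and Shlomo Yitzhaki. Mean-Gini, portfolio theory, and the pricing of risky assets. *Journal of Finance*, 39(5):1449–1468, 1984.

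Stanisław J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.
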